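# A Square-root Threshold for the Number of Predictions in the Two-level Ski-rental Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-level ski-rental problem, a user covers demands for $K$ items by renting, by buying single items, or by buying all items as a combo. The learning-augmented algorithm of Zhang, Liu, Choi, and Ji (2024) needs a demand prediction for every item. We show how far this requirement can be reduced. An algorithm may query $q$ of the $K$ predictions at times of its choice. We study its consistency (its competitive ratio under correct predictions) in the worst case over prices, against an oblivious adversary.

When all items have the same price, the optimal randomized consistency is $1.9913\ldots-\Theta(q/\sqrt K)$ for $1\le q\le\sqrt K$. It is $e/(e-1)-\Theta(q/K)$ once $q$ exceeds a constant multiple of $\sqrt K$. With item-specific prices, the optimum for $\sqrt K\ll q\ll K$ tends to a different constant, $1.7753\ldots$, which we determine exactly. In contrast, $o(K)$ predictions bring no asymptotic gain to deterministic algorithms or to algorithms that fetch their predictions in advance. The lower bounds assume no robustness, and our algorithms can be made robust at an arbitrarily small loss in consistency.

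## 1 Introduction

A customer who does not know how long a service will be needed must choose between paying per use and paying once. The *ski-rental* problem is the basic model of this choice. Providers of cloud and digital services often add a third option, a package covering their whole catalogue. The *two-level ski-rental problem* of Wu, Bao, and Yuan (2021) captures this setting. There are $K$ items, and each demand is covered by rent, by a single purchase of its item, or by a combo purchase of all items.

Zhang et al. (2024) showed that Machine Learning (ML) predictions are valuable here. Given the predicted total demand of each item and a parameter $\theta\in(0,1)$, their algorithm has competitive ratio (CR) at most $1+\theta+\theta^2$ under correct predictions (*consistency*). Its CR is at most $1+\theta^{-1}+\theta^{-3}$ under arbitrary predictions (*robustness*). They assume that all $K$ predictions are supplied before the first demand.

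However, a catalogue can be far larger than the set of items that one customer uses, and every forecast takes data and computation. We therefore ask how many predictions are needed. The two levels give a prediction two uses. It can settle the single purchase of an item that is in demand, or it can serve as a random sample for the combo decision. Each use alone needs $\Omega(K)$ predictions at some prices, but the prices that defeat one use favor the other.

Three constants appear in the answer. With $F(a):=a/(1-e^{-a})$, they are

$$\rho_1:=F(1)=\frac e{e-1}\approx1.5820,\qquad \rho_2:=F(\rho_1)\approx1.9913,$$

$$\rho_*:=\Big(\min_{0\le x\le1/\rho_1}\big[x+(1-\rho_1x)(1-e^{x-1})\big]\Big)^{-1}\approx1.7753. \tag{1}$$

Without predictions, CR $3$ is achievable deterministically and CR $\rho_2$ with randomization. We measure our three contributions against these baselines, in the worst case over prices.

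*First*, we prove that with a common single purchase price and $q\ge1$ predictions, the optimal deterministic consistency is $3-\Theta(q/K)$ (Theorem 3.1).

*Second*, in the same setting, we prove that the optimal randomized consistency is $\rho_2-\Theta(q/\sqrt K)$ for $q\le\sqrt K$. It is $\rho_1-\Theta(q/K)$ for $q\ge A\sqrt K$, where $A$ is an absolute constant (Theorem 4.2). This threshold disappears if all predictions must be fetched in advance, or if only items already demanded may be queried (Theorem 4.1).

*Finally*, we treat item-specific prices, which Zhang et al. mention but do not analyze. The threshold stays at $\sqrt K$, but the value beyond it rises from $\rho_1$ to $\rho_*$ (Theorem 5.1).

Table 1 restates these results as the number of predictions needed for a fixed target consistency $\alpha$.

| Setting | $\Theta(K)$ predictions | $\Theta(\sqrt K)$ predictions | None |
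|---|---|---|---|
| Deterministic, common price | $1\le\alpha<3$ | never | $\alpha\ge3$ |
| Randomized, common price | $1\le\alpha<\rho_1$ | $\rho_1\le\alpha<\rho_2$ | $\alpha\ge\rho_2$ |
| Randomized, item-specific prices | $1\le\alpha<\rho_*$ | $\rho_*<\alpha<\rho_2$ | $\alpha\ge\rho_2$ |

*Table 1: Predictions that are necessary and sufficient for consistency $\alpha$ at all prices, as $K\to\infty$.*

**Related Work.** The optimal ratios for ski rental are $2$ for deterministic algorithms (Karlin et al. 1988) and $\rho_1$ for randomized ones (Karlin et al. 1994). For two levels, Wu, Bao, and Yuan (2021) show that the deterministic ratio $3$ is tight, and give a randomized algorithm with a price-dependent ratio. Zhang et al. (2024) extend the upper bound of $3$ to multi-unit demands. Li et al. (2025) study general combinations of items under an unknown time horizon. Coester and Turoczy (2026) obtain the iterates of $F$, including $\rho_2$, as lower bounds for the parking permit problem by nesting ski-rental instances. Our hard instances use the same nesting, and must also withstand adaptive queries.

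Consistency and robustness come from Lykouris and Vassilvitskii (2018) and Purohit, Svitkina, and Kumar (2018). Limited numbers of predictions have been studied for caching (Im et al. 2022), metrical task systems (Sadek and Eliáš 2024), and metric matching (Shin and Vajanopath 2026). Drygala, Nagarajan, and Svensson (2023) study when to pay for a prediction in single-item ski rental, and we borrow their idea of renting for a while before asking. Our query model is closest to the one that Benomar and Perchet (2023, 2024) use for scheduling $n$ jobs, where $o(n)$ predictions give no asymptotic gain. We know of no earlier bounds on the number of predictions for two-level ski rental.

## 2 System Model and Problem Formulation

**System Model.** We use the model of Zhang et al. (2024). In each slot $t=1,\dots,T$, with $T$ unknown, an integer amount of demand arrives for one of $K$ items. The user has three ways to cover it.

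1. **Rent:** pay $1$ per unit of the current demand.
2. **Single purchase:** pay $C_k$ to cover item $k$ from now on.
3. **Combo purchase:** pay $C_c$ to cover every item from now on.

Prices are known integers with $1<C_k<C_c<\sum_jC_j$. In Sections 3 and 4 the items have a *common price* $C_k=C_s$, and we write $\kappa:=C_c/C_s\in(1,K)$.

Let $z_k(t)$ be the demand for item $k$ in slots $1,\dots,t$. Put $z_k:=z_k(T)$, $v_k:=\min\{z_k,C_k\}$, and $V:=\sum_kv_k$. An offline solution either buys the combo or treats the items separately, so

$$\mathit{OPT}=\min\{V,C_c\}.$$

**Problem Formulation.** A vector $y=(y_1,\dots,y_K)$ predicts the total demands. A *query* to item $k$ returns $y_k$. An algorithm with *budget* $q$ makes at most $q$ queries on every run. It may query any item, either before slot 1 or in a slot after seeing the demand and before paying. The demands and $y$ do not depend on the algorithm's random choices.

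**Consistency and Robustness.** An algorithm is $\alpha$-*consistent* if its expected cost is at most $\alpha\cdot\mathit{OPT}$ whenever $y=z$. It is $\beta$-*robust* if its expected cost is at most $\beta\cdot\mathit{OPT}$ for every $y$.

For given prices, take the infimum of the consistency over randomized algorithms with budget $q$. Let $R(K,q)$ be the supremum of this value over all choices of $C_s$ and $C_c$. We use three variants:

- $R_{\rm det}(K,q)$ allows only deterministic algorithms.
- $R(K,\kappa,q)$ fixes the price ratio $\kappa$.
- $R_{\rm gen}(K,q)$ allows item-specific prices.

Throughout, $1\le q\le K$ and $K$ exceeds a sufficiently large absolute constant. All constants in asymptotic notation are absolute.

## 3 Deterministic Algorithms

We begin with deterministic algorithms, the class considered by Zhang et al. Their gain is proportional to the fraction of the predictions that they read.

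**Theorem 3.1.** *With a common price, $3-8q/K\le R_{\rm det}(K,q)\le3-q/(4K)$.*

*Proof sketch.* The adversary demands an item until it is bought or queried, and never demands a queried item again. Each query then removes one item from play and says nothing about the others. Conversely, querying an item when its demand reaches $C_s/2$ saves at least $C_s/4$ against the usual bound $2v_k$. Appendix B has the full proof. ∎

## 4 Randomized Algorithms

### 4.1 Two Uses of a Query

When the combo decision is close, the demand is worth about $\kappa$ single purchases. This suggests two measures of the budget:

$$\mu:=q/\kappa,\qquad\lambda:=q\kappa/K.$$

If $\kappa$ items are in demand, then $\mu$ is the number of queries available for each of them. The quantity $\lambda$ is the expected number of times that $q$ random queries find one of them. The product $\lambda\mu=q^2/K$ does not depend on the prices. Hence both measures can be small only if $q\ll\sqrt K$.

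### 4.2 Lower Bounds

The next theorem shows that an algorithm gains little at a level unless the corresponding measure is large, however it uses its queries.

**Theorem 4.1.** *For every integer $\kappa$ with $2\le\kappa<K$,*

$$R(K,\kappa,q)\ge\max\big\{\rho_2-O(\lambda+\mu),\ \ \rho_1-O(\mu),\ \ \rho_1-O(\lambda+1/\kappa)\big\}.$$

*Moreover, consider algorithms that make all queries before slot 1, or algorithms that query only items already demanded. For each of these two classes, there are common-price instances on which budget $q$ allows no consistency better than $\rho_2-O(\sqrt{q/K})$.*

*Proof sketch.* A geometric number of randomly chosen items appear, and each receives a geometric amount of demand. The means are chosen so that an uninformed purchase saves nothing in expectation. We compare the true run with a run in which queries to unseen items return $0$. The difference between the runs accounts for $O(\lambda)C_c$. Each remaining query saves at most $2C_s$ in expectation, which accounts for $O(\mu)C_c$. Keeping the randomness at only one level gives the two bounds near $\rho_1$. Appendix C has the full proof. ∎

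### 4.3 Design of Query-limited Algorithm

For the randomized upper bounds we measure money and demand in units of $C_c$. Thus $C_c=1$, $C_s=1/\kappa$, and $\mathit{OPT}=\min\{V,1\}$. Let $G_a(v):=(e^{av}-1)/(e^a-1)$, a distribution function on $[0,1]$.

Our algorithm combines an *item policy* with a *combo rule*. Each part may make $m\ge1$ queries, and we write $\mu_m:=m/\kappa$ and $\lambda_m:=m\kappa/K$.

**Item Policies.** An item policy uses only rent and single purchases. It has a factor $a$ and maintains a quantity $\psi(t)$, which we call the *indicative cost* following Zhang et al.

- **Plain** ($a=\rho_1$). Draw $U_k\sim G_1$ independently for each item, and buy $k$ once $z_k(t)\ge U_kC_k$. This is the algorithm of Karlin et al. (1994). Set $\psi(t):=\rho_1\sum_k\min\{z_k(t),C_k\}$.
- **Dense** with parameter $\varepsilon\in(0,1]$ ($a=1+\varepsilon$). Query $k$ in the first slot with $z_k(t)\ge\varepsilon C_k$. Buy it then if $y_k\ge C_k$, and otherwise keep renting it.
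- **Sparse** ($a=\rho_1-\xi(\rho_1-\frac32)$, where $\xi:=\min\{1,\mu_m/12\}$). Select each item independently with probability $\xi$. Use Plain on unselected items and Dense with $\varepsilon=1/4$ on selected items. If a selected item needs a query after $m$ queries have been made, buy it once $z_k(t)\ge C_s$ instead.

For Dense and Sparse, $\psi(t)$ is the policy's total spending, including the payment that it proposes for slot $t$.

**Combo Rules.** *Using threshold $U$* means buying the combo in the first slot with $\psi(t)\ge aU$, in place of the proposed payment. If $U=0$, the combo is bought before slot 1. A *sample* consists of $m$ independent uniform items $k_1,\dots,k_m$, queried before slot 1. The rule's randomness is independent of the policy's.

- **Wait.** Use threshold $U\sim G_a$.
- **Estimate.** Take a sample and compute $\hat V:=\frac Km\sum_j\min\{y_{k_j},C_s\}$. Buy the combo at once if $\hat V\ge5/6$, and otherwise never.
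- **Hint.** Let $s:=\min\{\lambda_m,s_0\}$ for a small absolute constant $s_0$. Take a sample, and mark draw $j$ independently with probability $\frac{sK}m\min\{y_{k_j},C_s\}\le1$. If any draw is marked, buy the combo at once. Otherwise use a threshold with distribution function $G_a(v)-2sv(1-v)$.

Hint is designed for samples that are too small to estimate $V$. A mark is evidence of high demand, and the absence of marks justifies a slightly later purchase.

> **Algorithm 1: Query-limited Two-level Ski-rental (QTSR)**
>
> **Input:** $K$, $\kappa$, $q$, and a large absolute constant $A$.
>
> 1. If $q<A\sqrt K$, set $m=q$. Run Sparse with Wait if $\kappa\le\sqrt K$, and Plain with Hint otherwise.
> 2. If $q\ge A\sqrt K$, set $m=\lfloor q/2\rfloor$. Run Dense ($\varepsilon=4/\mu_m$) with Hint if $\kappa\le\sqrt K$, and Sparse with Estimate otherwise.

### 4.4 Analysis of Query-limited Algorithm

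**Lemma 4.1.** *There is an absolute constant $c>0$ such that the following bounds hold for every $\kappa\in(1,K)$.*

| Combination | Queries at most | Consistency at most |
|---|---|---|
| Sparse with Wait | $m$ | $\rho_2-c\min\{\mu_m,1\}$ |
| Plain with Hint | $m$ | $\rho_2-c\min\{\lambda_m,1\}$ |
| Sparse with Estimate | $2m$ | $\rho_1-c\min\{\mu_m,1\}+72/\lambda_m$ |
| Dense ($\varepsilon=4/\mu_m\le1$) with Hint | $2m$ | $\rho_1-c\min\{\lambda_m,1\}+4/\mu_m$ |

The lemma is proved in Appendix D. Together with Theorem 4.1, it gives our main result.

**Theorem 4.2.** *There is an absolute constant $A$ such that, with a common price,*

$$R(K,q)=\begin{cases}\rho_2-\Theta(q/\sqrt K),&1\le q\le\sqrt K,\\ \rho_1-\Theta(q/K),&A\sqrt K\le q\le K.\end{cases}$$

*QTSR attains both upper bounds.*

*Proof sketch.* The lower bounds use $\kappa=\lceil\sqrt K\rceil$ and $\kappa=K-1$. The first upper bound follows from $\max\{\lambda,\mu\}\ge q/\sqrt K$. For the second, $\lambda_m\mu_m$ is a large constant or more. The gain at one level then exceeds the error at the other. Appendix E has the full proof. ∎

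The same tools describe the limit for a given price ratio.

**Theorem 4.3.** *Let $K$ and the integer $\kappa<K$ tend to infinity, and suppose that each of $\lambda,\mu$ tends to $0$ or to $\infty$. Then $R(K,\kappa,q)$ tends to $\rho_2$ if both tend to $0$, to $\rho_1$ if exactly one tends to $\infty$, and to $1$ if both tend to $\infty$.*

This theorem is also proved in Appendix E.

**Remark 4.1.** Robustness requires no further queries. For every $\theta>0$, Lemma A.5 converts an $\alpha$-consistent algorithm into one that is $(1+\theta)\alpha$-consistent and $(1+1/\theta)\rho_2$-robust. In particular, with a common price, $O(\sqrt K)$ predictions give consistency $(1+\theta)e/(e-1)$ with robustness $(1+1/\theta)\rho_2$.

## 5 Item-specific Prices

With item-specific prices, one instance can contain both difficulties. Cheap items can be too numerous to query one by one, while the few expensive items that will be demanded escape a sample. Once $q\gg\sqrt K$, however, the algorithm can estimate the total value of the cheap items and query the expensive items as they arrive.

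**Theorem 5.1.** *With item-specific prices, $\rho_2-O(q/\sqrt K)\le R_{\rm gen}(K,q)\le\rho_2$, and*

$$\rho_*-O\big(\sqrt{q/K}\big)\le R_{\rm gen}(K,q)\le\rho_*+O\big(\sqrt K/q\big).$$

*In particular, $R_{\rm gen}(K,q)\to\rho_*$ whenever $q/\sqrt K\to\infty$ and $q/K\to0$.*

*Proof sketch.* Suppose that the cheap items have known offline cost $x$ and arrive first. The algorithm either buys the combo immediately or pays about $\rho_1x$ for them. In the second case it then faces a ski-rental problem on the expensive items, in which the optimum can grow by only $1-x$. The best ratio for this game is the reciprocal of the bracket in (1), and the adversary chooses $x$.

The matching algorithm splits the items at price $C_c/\sqrt K$. Its probability of buying immediately is a function of an unbiased estimate of $x$, chosen so that the estimation error enters only through its variance. Appendix F has the full proof. ∎

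**Remark 5.1.** The bracket in (1) is convex. Its minimizer $x_*\approx0.3423$ is the positive root of $e^{x-1}(1+ex)=1$, and its minimum is $1/\rho_*\approx0.5633$. Thus item-specific prices do not change the limiting ratio for $q=o(\sqrt K)$ or for $q=K$. They make the problem strictly harder for $\sqrt K\ll q\ll K$.

## 6 Conclusion

We have shown how far the assumption of a full prediction vector can be weakened in two-level ski rental. In the worst case over prices, a constant gain requires $\Omega(\sqrt K)$ predictions. With randomization and adaptive queries, that order of predictions reaches $e/(e-1)$ under a common price, and comes arbitrarily close to $\rho_*$ under item-specific prices. Any further constant gain requires a constant fraction of all predictions.

We have not determined the exact ratio for $q=\Theta(\sqrt K)$, the sharp error terms in Theorem 5.1, or the optimal robustness for a given budget and consistency.

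## Appendix A: Preliminary Results

In this appendix $C_c=1$, and $y=z$ unless stated otherwise. Since $F(a)=\frac a2+\frac a2\coth\frac a2$, we have

$$F(a)\ge1+a/2\quad\text{and}\quad1/2\le F'(a)\le1\qquad\text{for }a\in[1,2]. \tag{2}$$

In the analysis, $\psi$ refers to the item policy continued until slot $T$, even if a combo purchase stops the actual run earlier.

**Lemma A.1.** *Suppose that $\psi$ is nondecreasing and $\psi(0)=0$. Suppose also that, conditional on the whole path of $\psi$, the policy's expected spending through each slot $t$ is at most $\psi(t)$. Use an independent threshold $U$ with distribution function $G$. Then the expected cost conditional on $\psi$ is at most $H(\psi(T)/a)$, where*

$$H(v):=\mathbb E\big[a\min\{U,v\}+\mathbf 1_{\{U\le v\}}\big]=G(v)+a\int_0^v(1-G(w))\,dw.$$

*The function $H$ is nondecreasing. If $G=G_a$, then $H(v)=F(a)\min\{v,1\}$.*

*Proof.* Condition on $\psi$ and $U$, which determine the slot of the combo purchase. If $\psi(T)<aU$, the combo is not bought and the expected cost is at most $\psi(T)$. Otherwise, the expected spending before the purchase is at most $aU$, and the purchase costs $1$. For $G=G_a$, we have $H(0)=0$ and $H'=G_a'+a(1-G_a)=F(a)$ on $(0,1)$, and $H$ is constant afterward. ∎

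**Lemma A.2.** *All three item policies satisfy the hypothesis of Lemma A.1. In addition:*

1. *Plain and Dense satisfy $\psi(T)\le aV$ on every run, also with item-specific prices.*
2. *Sparse satisfies $\mathbb E\psi(T)\le2V$, and $\mathbb E\psi(T)\le aV$ if $V\le1$.*
3. *Suppose that Dense runs on items of price at least $C$, and is stopped no later than the first slot with $\psi(t)\ge2$. Then it makes at most $2/(\varepsilon C)+1$ queries, for every $y$.*

*Proof.* The hypothesis is immediate for Dense and Sparse. For Plain, apply Lemma A.1 to one item, with $a=1$, money measured in units of $C_k$, and the cumulative demand as indicative cost. The expected spending on $k$ through slot $t$ is at most $\rho_1\min\{z_k(t),C_k\}$. Since Plain's $\psi$ is deterministic, the hypothesis follows.

*Part 1.* For Plain this is the definition of $\psi$. Dense pays $z_k$ on item $k$ if $z_k<C_k$, and at most $(1+\varepsilon)C_k$ otherwise.

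*Part 2.* An unselected item costs at most $\rho_1v_k$ in expectation. A selected item costs at most $2v_k$ if it is denied a query, and at most $\frac54v_k$ otherwise. This proves the first bound.

If $V\le1$, at most $4\kappa$ items reach demand $C_s/4$. A selected item is denied a query only if at least $m$ other such items are selected. By Markov's inequality, this has probability at most $4\kappa\xi/m\le1/3$. So a selected item costs at most $(\frac23\cdot\frac54+\frac13\cdot2)v_k=\frac32v_k$ in expectation. Averaging over the selection gives $av_k$.

*Part 3.* By the end of the slot in which an item is queried, it has contributed at least $\varepsilon C$ to $\psi$, through rent or purchase. We have $\psi<2$ before the last slot of the run, and that slot contains at most one query. ∎

**Lemma A.3.** *Each item policy with Wait is $F(a)$-consistent. In particular, Plain with Wait makes no queries and has CR at most $\rho_2$, also with item-specific prices.*

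*Proof.* By Lemma A.1 and Jensen's inequality, the expected cost is at most $F(a)\min\{\mathbb E\psi(T)/a,1\}$. By Lemma A.2, this is at most $F(a)\min\{V,1\}$. ∎

**Lemma A.4.** *Let $I$ be a set of items of price at most $C$, and let $X:=\sum_{k\in I}v_k$. For a sample of size $m$, the estimate $\hat X:=\frac Km\sum_j\mathbf 1_{\{k_j\in I\}}v_{k_j}$ has mean $X$ and variance at most $KCX/m$. In particular, $\operatorname{Var}\hat V\le V/\lambda_m$.*

*Proof.* The $m$ summands are independent. Each has mean $X/K$ and second moment $\frac1K\sum_{k\in I}v_k^2\le CX/K$. ∎

The last lemma is a standard way of combining two algorithms, in the spirit of Mahdian, Nazerzadeh, and Saberi (2012).

**Lemma A.5.** *For any prices and any $\theta>0$, an $\alpha$-consistent algorithm can be made $(1+\theta)\alpha$-consistent and $(1+1/\theta)\rho_2$-robust with the same budget.*

*Proof.* Let $y$ be arbitrary. Simulate the given algorithm and Plain with Wait, and let $J_1(t)$ and $J_2(t)$ be their costs through slot $t$. In slot $t$, follow the first if $\theta J_1(t)\le J_2(t)$, and follow the second otherwise. Following an algorithm means acquiring everything it has bought so far, and renting if the demand is still uncovered.

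The total spent while following an algorithm is at most its cost through the last slot in which it is followed. The two totals are therefore at most $\min\{J_1(T),J_2(T)/\theta\}$ and $\min\{J_2(T),\theta J_1(T)\}$. Their sum is at most both $(1+\theta)J_1(T)$ and $(1+1/\theta)J_2(T)$. Take expectations and apply Lemma A.3. ∎

## Appendix B: Proof of Theorem 3.1

Here and in Appendix C we use the original units. In lower bounds we assume that no query or purchase is repeated, and that each purchase is made in a slot whose demand it covers. This loses nothing, because postponing a purchase until it is needed never increases the cost.

**Step 1: Lower bound.** The claim is trivial for $q>K/4$, so let $q\le K/4$. Take $C_s=B$ with $B$ large and even, and $C_c=KB/2$.

The adversary picks an item that has been neither demanded nor queried. It issues unit demands for this item until the item is bought or queried, and then picks another. Each query is answered with the demand issued so far for the queried item. The sequence stops when the combo is bought, when no new item can be picked, or when the cost reaches $3C_c$.

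A queried item is never demanded again, so all answers are correct. As the algorithm is deterministic, it behaves in the same way on the resulting fixed sequence with $y=z$.

If the cost reaches $3C_c$, we are done. Otherwise, let $j$ be the number of single purchases and put $\Delta:=(q+1)B+K$. For large $B$ we have $\Delta\le C_c$. The rent paid on item $k$ is at least $z_k-1$, so the total rent is at least $V-K$.

- Suppose that the combo is bought. Every demanded item except possibly the last was bought or queried, so $V\le(j+q+1)B$. The cost is at least $V-K+jB+C_c\ge2V+C_c-\Delta$.
- Otherwise, every item was bought or queried, so $j\ge K-q$. The cost is at least $V+2C_c-\Delta$.

Both bounds are at least $(3-\Delta/C_c)\min\{V,C_c\}$. Letting $B\to\infty$ gives $R_{\rm det}\ge3-2(q+1)/K\ge3-8q/K$.

**Step 2: Upper bound.** Consider the following item policy. When an item's demand first reaches $C_s/2$, query it and buy it if $y_k\ge C_s$. If no query is left, buy it when its demand reaches $C_s$. Rent in all other cases.

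Every item costs at most $2v_k$. A queried item costs at most $\frac32v_k\le2v_k-C_s/4$. If fewer than $q$ queries are made, the total is at most $\frac32V$. Otherwise it is at most $2V-qC_s/4$. Since $V\le KC_s$, both bounds are at most $aV$ for $a:=2-q/(4K)$.

Buy the combo when the policy's spending would exceed $aC_c$. If $V\le C_c$, this never happens and the cost is at most $aV$. Otherwise the cost is at most $(a+1)C_c$. ∎

## Appendix C: Proof of Theorem 4.1

We define one family of distributions that also serves for Theorem 5.1.

**Definition C.1.** Fix integers $B,B',\kappa\ge2$ and $0\le n<K$. There are $n$ *open* items of price $B$ and $M:=K-n$ *hidden* items of price $B'$. The combo price is $C_c=\kappa B'$, and we require $u:=nB/C_c\le1$. A *geometric run* is a sequence of unit demands for one item that continues after each demand with probability $1-1/B$. Its mean length is $B$.

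The demand sequence has two phases, and all random choices are independent.

1. Each open item in turn receives a geometric run.
2. With probability $u$, the sequence then ends. Otherwise, draw a geometric variable $N\ge1$ of mean $\kappa$, and visit the first $\min\{N,M\}$ hidden items in a uniformly random order.

In the *geometric version*, $B'=B$ and each visited item receives a geometric run. In the *flat version*, each visited item receives one demand of amount $B'$. The predictions are $y=z$.

Call an item *geometric* if it is open, or if it is hidden in the geometric version. An $\alpha$-consistent algorithm must satisfy $\alpha\ge\mathbb E[\text{cost}]/\mathbb E[\mathit{OPT}]$. We bound the two expectations in turn.

**Lemma C.1.** *Every algorithm with budget $q$ satisfies*

$$\frac{\mathbb E[\text{cost}]}{C_c}\ge1-\frac{(1-u)\kappa}M-\frac{2qB}{C_c}-\frac{7(1-u)q\kappa}M. \tag{3}$$

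*The term $2qB/C_c$ can be dropped if $n=0$ and either the version is flat or all queries precede slot 1. The last term can be dropped if only items already demanded are queried.*

*Proof.* Fix the algorithm's random choices. Let $D$ be the total demand, and let $N'$ be the number of hidden items visited. Since $\mathbb E\min\{N,M\}=\kappa(1-(1-1/\kappa)^M)$ and $e^{-x}\le1/x$,

$$\mathbb ED=C_c-(1-u)C_c(1-1/\kappa)^M\ge C_c\big(1-(1-u)\kappa/M\big). \tag{4}$$

**Step 1: The blind execution.** Run the algorithm on the same demands, but answer $0$ to each query about a hidden item that has not yet appeared. Answer all other queries correctly, and call an item *revealed* once it receives an answer of this second kind.

At any moment of this execution, let $L_k$ be the demand for item $k$ from the current slot onward. Conditional on everything that the algorithm has seen, two facts hold.

(a) An unrevealed geometric item has $\mathbb EL_k\le B$. Its run has either ended, not begun, or is in progress. In the last case the bound follows from memorylessness.

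(b) The sum of $L_k$ over all items other than revealed geometric items has mean at most $C_c$. Before the second phase, this mean is at most $nB+(1-u)\kappa B'=C_c$. During the second phase, the current item contributes at most $B'$. The answers carry no information about how many items will follow, so those items contribute at most $(\kappa-1)B'$.

Let $S$ be the sum of $L_k$ over revealed geometric items, each evaluated when it is revealed. Applying (a) just before each query gives $\mathbb ES\le qB$.

Every unit that no purchase covers is rented. Therefore

$$\text{cost}_{\rm blind}\ge D-\sum_{k\text{ bought}}(L_k-C_k)-\mathbf 1_{\{\text{combo bought}\}}\Big(\sum_kL_k-C_c\Big),$$

where each term is evaluated at the time of its purchase.

Consider the single purchases. The term of an unrevealed geometric item has mean at most $0$ by (a). The term of a non-geometric item is at most $0$. The terms of revealed geometric items total at most $S$, because $L_k$ never increases. By (b), the combo term has mean at most $\mathbb ES$. Hence

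$$\mathbb E[\text{cost}_{\rm blind}]\ge\mathbb ED-2\,\mathbb ES\ge\mathbb ED-2qB. \tag{5}$$

**Step 2: Comparison with the true execution.** A *hit* is a query in the blind execution to a hidden item that has not appeared but will appear later. If there is no hit, all answers are correct and the two executions coincide.

Condition on $N'$ and on the lengths of all runs, listed in order of appearance. The order of the hidden items is still uniform. A blind query made after $r$ hidden items have appeared depends on this order only through its first $r$ entries. It is therefore a hit with probability at most $(N'-r)/(M-r)\le N'/M$ if $r<M$, and it cannot be a hit if $r=M$. Thus some hit occurs with conditional probability at most $qN'/M$.

Only demanded items are bought, so $\text{cost}_{\rm blind}\le Y:=D+nB+N'B'+C_c$. The conditioning determines $Y$, and $\mathbb E[Y\mid N']\le3C_c+2N'B'$. Also $\mathbb EN'\le(1-u)\kappa$ and $\mathbb E[N'^2]\le2(1-u)\kappa^2$. It follows that

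$$\mathbb E[\text{cost}_{\rm blind}\mathbf 1_{\{\rm hit\}}]\le\frac qM\,\mathbb E[YN']\le\frac{7(1-u)q\kappa}M\,C_c. \tag{6}$$

The true cost is at least $\text{cost}_{\rm blind}(1-\mathbf 1_{\{\rm hit\}})$, so (4), (5), and (6) give (3). In the first special case of the lemma, $S=0$. In the second, no hit is possible. ∎

**Lemma C.2.** *Let $b:=1-(1-1/B)^B$. Let $b':=b$ in the geometric version and $b':=1$ in the flat version. Then*

$$\frac{\mathbb E[\mathit{OPT}]}{C_c}\le ub+(1-u)\Big[b'\big(1-e^{-(1-ub)/b'}\big)+\frac1\kappa\Big]. \tag{7}$$

*Proof.* The length $Z$ of a geometric run satisfies $\mathbb E\min\{Z,B\}=bB$. Condition on whether the second phase occurs and on $N$. Jensen's inequality gives

$$\mathbb E[\mathit{OPT}]/C_c\le ub+(1-u)\,\mathbb E\min\{1-ub,\ b'N/\kappa\}.$$

We may write $N=\lceil E/\ell\rceil$, where $E$ is exponential with mean $1$ and $\ell:=-\ln(1-1/\kappa)\ge1/\kappa$. Hence $N/\kappa\le E+1/\kappa$. The claim follows from $\mathbb E\min\{w,b'E\}=b'(1-e^{-w/b'})$. ∎

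*Proof of Theorem 4.1.* Take $B'=B\to\infty$, so that the price is common and $b\to1/\rho_1$. Note that $\kappa/K\le\lambda$ and $1/\kappa\le\mu$. We apply (3) and (7) to three choices of parameters.

**Case A: geometric version, $n=0$.** The ratio is at least

$$\frac{1-\kappa/K-2\mu-7\lambda}{1/\rho_2+1/\kappa}\ge\rho_2-O(\lambda+\mu). \tag{8}$$

**Case B: $n=\kappa$.** Here $u=1$, and the ratio is at least $(1-2\mu)\rho_1$.

**Case C: flat version, $n=0$.** The ratio is at least $(1-8\lambda)/(1/\rho_1+1/\kappa)\ge\rho_1-O(\lambda+1/\kappa)$.

For the two restricted classes, we may assume $q\le K/4$. If all queries precede slot 1, drop $2\mu$ from (8) and take $\kappa=\lceil\sqrt{K/q}\rceil$. If only demanded items are queried, drop $7\lambda$ and take $\kappa=\lceil\sqrt{qK}\rceil$. In both cases, every remaining error term is $O(\sqrt{q/K})$. ∎

## Appendix D: Proof of Lemma 4.1

We return to $C_c=1$. Sparse and the sample each use at most $m$ queries. For Dense with Hint, we have $aU\le2$ and $m\ge4\kappa>4$. Lemma A.2 then bounds the policy's queries by $2\kappa/\varepsilon+1=m/2+1\le m$. It remains to bound the consistency.

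**Case A: Sparse with Wait.** We have $\rho_1-a=\Omega(\min\{\mu_m,1\})$. Lemma A.3 and (2) give consistency $F(a)\le\rho_2-(\rho_1-a)/2$.

**Case B: Sparse with Estimate.** Here $a\ge3/2$. We use Lemmas A.2 and A.4 with Chebyshev's inequality.

- If $V\le2/3$, then $\Pr[\hat V\ge5/6]\le36V/\lambda_m$. The expected cost is at most $(a+36/\lambda_m)V$.
- If $2/3<V\le1$, either decision costs at most $\max\{1,aV\}=aV$ in expectation.
- If $V>1$, then $V-5/6\ge V/6$, so $\Pr[\hat V<5/6]\le36/(\lambda_mV)$. The policy costs at most $2V$ in expectation, so the total is at most $1+72/\lambda_m$.

Thus the consistency is at most $a+72/\lambda_m$.

**Case C: Plain or Dense with Hint.** Here $a\in[1,2]$, and $\psi(T)\le aV$ on every run. We show that the consistency is at most $F(a)-s/8$. This proves the remaining two rows, since $F(\rho_1)=\rho_2$ and $F(1+\varepsilon)\le\rho_1+\varepsilon$.

We have $G_a'\ge2/(e^2-1)>0.3$. So for $s_0\le0.1$, the function $G(v)=G_a(v)-2sv(1-v)$ is a distribution function on $[0,1]$. The corresponding function of Lemma A.1 is

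$$H(v)=F(a)v-2svQ(v),\qquad Q(v):=1-\Big(1+\frac a2\Big)v+\frac{av^2}3,\qquad0\le v\le1.$$

Each draw is marked with probability $sV/m$. Some draw is therefore marked with probability $h(V):=1-(1-sV/m)^m$, and the expected cost is at most

$$h(V)+(1-h(V))\,H(\min\{V,1\}).$$

Since $h$ is increasing and $H(1)\ge1$, the value of this expression at any $V>1$ is at most its value at $V=1$. So assume $V\le1$. Then $h(V)=sV+O(s^2V)$, and the expression equals

$$F(a)V+sV\big[1-F(a)V-2Q(V)\big]+O(s^2V).$$

By (2), the bracket is at most

$$-1+\Big(1+\frac a2\Big)V-\frac{2aV^2}3\le-1+\frac{3(1+a/2)^2}{8a}\le-\frac5{32}.$$

The first inequality maximizes over $V$, and the second uses $(1+a/2)^2/a\le9/4$ on $[1,2]$. For a sufficiently small absolute constant $s_0$, the error term is at most $sV/32$. The expected cost is then at most $(F(a)-s/8)V$. ∎

## Appendix E: Proofs of Theorems 4.2 and 4.3

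*Proof of Theorem 4.2.* For the lower bounds, apply the first bound of Theorem 4.1 with $\kappa=\lceil\sqrt K\rceil$ and the second with $\kappa=K-1$.

Let $q\le\sqrt K$, so that $m=q$. If $\kappa\le\sqrt K$, then $\mu_m\ge q/\sqrt K$. Otherwise $\lambda_m\ge q/\sqrt K$. The first two rows of Lemma 4.1 give consistency at most $\rho_2-cq/\sqrt K$.

Now let $q\ge A\sqrt K$ with $A\ge\max\{12,432/c\}$. Then $m\ge q/3$ and $\lambda_m\mu_m\ge A^2/9$. Let $\nu_+$ and $\nu_-$ be the larger and the smaller of $\lambda_m,\mu_m$. We have $\nu_+\ge A/3\ge4$, and $\nu_+=\mu_m$ exactly when $\kappa\le\sqrt K$. By the last two rows of Lemma 4.1, QTSR has consistency at most

$$\rho_1-c\min\{\nu_-,1\}+72/\nu_+.$$

Since $\nu_+\min\{\nu_-,1\}\ge A/3$, the last term is at most $\frac c2\min\{\nu_-,1\}$. Finally, $1<\kappa<K$ implies $\nu_-\ge m/K\ge q/(3K)$. So the consistency is at most $\rho_1-cq/(6K)$. ∎

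*Proof of Theorem 4.3.* The lower bounds follow from Theorem 4.1 and the trivial bound $1$. The upper bound $\rho_2$ is Lemma A.3. If $\lambda\to\infty$ or $\mu\to\infty$, take $m=\lfloor q/2\rfloor$. The third or fourth row of Lemma 4.1 then gives $\rho_1+o(1)$.

Suppose that both tend to infinity. Put $\varepsilon=4/\mu_m$ and $\delta=\lambda_m^{-1/3}$, which tend to $0$. Buy the combo at once if $\hat V\ge1-\delta$. Otherwise run Dense, and buy the combo when $\psi(t)\ge2$. By Lemma A.2, the budget is respected, and the later purchase does not occur if $V\le1$. Chebyshev's inequality gives the following bounds.

- If $V\le1-2\delta$, then $\Pr[\hat V\ge1-\delta]\le V/(\lambda_m\delta^2)=\delta V$. The expected cost is at most $(1+\varepsilon+\delta)V$.
- If $1-2\delta<V\le1$, the cost is at most $1+\varepsilon$.
- If $V>1$, then $V-1+\delta\ge\delta V$, so $\Pr[\hat V<1-\delta]\le\delta$. The cost never exceeds $3$, so its expectation is at most $1+2\delta$.

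In each case the expected cost is at most $(1+o(1))\mathit{OPT}$. ∎

## Appendix F: Proof of Theorem 5.1

A common price is a special case of item-specific prices. The bounds involving $\rho_2$ therefore follow from Theorem 4.1 with $\kappa=\lceil\sqrt K\rceil$ and from Lemma A.3.

**Step 1: Lower bound.** We may assume $q\le K/4$. In the original units, use the flat version of Definition C.1 with

$$n=\lfloor K/2\rfloor,\qquad\kappa=\big\lceil\sqrt{K/q}\,\big\rceil,\qquad B'=\Big\lceil\frac{nB}{\kappa\rho_1x_*}\Big\rceil.$$

Then $u\le\rho_1x_*<1$. The prices are admissible because $n\ge2$ and $2\le\kappa\le M$.

As $B\to\infty$, we have $u\to\rho_1x_*$ and $ub\to x_*$. By (1), the limit of the right side of (7) is at most $1/\rho_*+1/\kappa$. Since $B/C_c\le1/n$ and $M\ge K/2$, the right side of (3) is $1-O(\sqrt{q/K})$. Dividing gives $R_{\rm gen}(K,q)\ge\rho_*-O(\sqrt{q/K})$.

**Step 2: The algorithm.** Return to $C_c=1$, and let $m=\lfloor q/2\rfloor$. If $m<4\sqrt K$, the claimed upper bound follows from $R_{\rm gen}\le\rho_2$. So assume that $\gamma:=\sqrt K/m\le1/4$, and put $\varepsilon:=4\gamma$.

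Call an item *cheap* if $C_k\le1/\sqrt K$, and *expensive* otherwise. Let $X$ and $W$ be the sums of $v_k$ over the cheap and the expensive items. Thus $\mathit{OPT}=\min\{X+W,1\}$. By Lemma A.4, a sample of size $m$ gives an estimate $\hat X\ge0$ with mean $X$ and variance at most $\gamma X$.

For $x\ge0$, define

$$p(x):=\begin{cases}\dfrac{(\rho_*-\rho_1)x}{1-\rho_1x},&x\le1/\rho_*,\\[2mm]1,&x\ge1/\rho_*,\end{cases}\qquad w(x):=\ln\frac{\rho_*}{\rho_*-1+p(x)}.$$

As $\rho_*>\rho_1$, the function $p$ increases from $0$ to $1$ on $[0,1/\rho_*]$ and has bounded second derivative there. We claim that

$$w(x)\le(1-x)^+\qquad\text{for all }x\ge0. \tag{9}$$

For $x\ge1/\rho_*$ we have $w(x)=0$. For smaller $x$, (9) says that

$$\rho_*(1-e^{x-1})\ge1-p(x)=\frac{1-\rho_*x}{1-\rho_1x}.$$

This rearranges to $\rho_*[x+(1-\rho_1x)(1-e^{x-1})]\ge1$, which holds by (1).

Write $\hat p=p(\hat X)$ and $\hat w=w(\hat X)$. The algorithm draws $U$ with distribution function

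$$G(v)=(\rho_*-1+\hat p)e^v-(\rho_*-1),\qquad0\le v\le\hat w.$$

If $U=0$, which has probability $\hat p$, it buys the combo at once. Otherwise it runs Plain on the cheap items and Dense with parameter $\varepsilon$ on the expensive items. It buys the combo when the indicative cost of Dense alone reaches $(1+\varepsilon)U$.

By (9), $(1+\varepsilon)U\le2$. By Lemma A.2, Dense makes at most $2\sqrt K/\varepsilon+1=m/2+1\le m$ queries. The budget is therefore respected.

**Step 3: Conditional cost.** Condition on $\hat X$. The cheap items cost at most $(1-\hat p)\rho_1X$ in expectation. By Lemmas A.1 and A.2, the expensive items and the combo together cost at most

$$(1+\varepsilon)\Big[G(W)+\int_0^W(1-G(v))\,dv\Big]=(1+\varepsilon)\big[\hat p+\rho_*\min\{W,\hat w\}\big].$$

The equality uses $G(0)=\hat p$ and $G'+1-G=\rho_*$ on $(0,\hat w)$. With $J:=\hat p+(1-\hat p)\rho_1X$, we obtain

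$$\mathbb E[\text{cost}\mid\hat X]\le(1+\varepsilon)\big(J+\rho_*\min\{W,\hat w\}\big). \tag{10}$$

**Step 4: Averaging over the sample.**

**Case A: $X\le3/4$.** We first show that $\mathbb EJ\le(\rho_*+O(\gamma))X$. If $X\ge1/\rho_*$, then $J\le\max\{1,\rho_1X\}\le\rho_*X$. If $X<1/\rho_*$, Taylor's theorem gives an absolute constant $\Lambda$ such that

$$p(x)\le p(X)+p'(X)(x-X)+\Lambda(x-X)^2$$

for $x\in[0,1/\rho_*]$. The inequality extends to larger $x$, where the left side is constant and the right side increases. Taking expectations gives $\mathbb E\hat p\le p(X)+\Lambda\gamma X$. Since $0<1-\rho_1X\le1$,

$$\mathbb EJ=\rho_1X+(1-\rho_1X)\,\mathbb E\hat p\le\rho_*X+\Lambda\gamma X.$$

Next, $X\le3/4$ implies $(x-1)^+\le(x-X)^2$ for all $x$. By (9),

$$\mathbb E\hat w\le\mathbb E(1-\hat X)^+=1-X+\mathbb E(\hat X-1)^+\le1-X+\gamma X.$$

Insert both bounds in (10), using $\mathbb E\min\{W,\hat w\}\le\min\{W,\mathbb E\hat w\}$ and $X\le\mathit{OPT}$. This gives

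$$\mathbb E[\text{cost}]\le(1+\varepsilon)\big(\rho_*\min\{X+W,1\}+O(\gamma X)\big)\le(\rho_*+O(\gamma))\,\mathit{OPT}.$$

**Case B: $X>3/4$.** Since $1/\rho_*<0.6$, we have $X-1/\rho_*\ge X/5$. Chebyshev's inequality gives $\Pr[\hat X<1/\rho_*]\le25\gamma/X$. On this event the right side of (10) is $O(X)$. Outside it, the combo is bought at once at cost $1$. The expected cost is thus at most $1+O(\gamma)$. Since $\mathit{OPT}\ge3/4$ and $\rho_*>4/3$, this is at most $(\rho_*+O(\gamma))\,\mathit{OPT}$.

In both cases $\gamma=O(\sqrt K/q)$, which completes the proof. ∎
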